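# Certifying Rare Failures from Few Records: A Graded N−k Criterion for Data-Driven Unit Commitment with Independent Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A method that is valid for all joint distributions needs on the order of $1/\beta$ historical records to certify a failure probability $\beta$. This paper determines how far that requirement drops when i.i.d. records list separately the errors of mutually independent sources with known ranges. Nothing else is assumed about the distributions. The records are recombined across sources and checked against contingencies in which up to $k$ sources take arbitrary values. For convex chance-constrained programs with $m$ variables, $O((k+1)\beta^{-1/(k+1)}(m+\ln(1/\alpha)))$ records then give confidence $1-\alpha$, for any number of sources. For fixed $k$, small $\alpha,\beta$ and large $m$, this order is optimal among methods that cost no more than N−k security. For a fixed schedule whose safe region is convex in scalar errors, a related test is optimal for every individual distribution, up to a fixed relative tolerance on $\beta$ and a polylogarithmic factor in the number of records. The resulting margins enter the affinely adjustable unit commitment model of Duan et al. without enlarging it.**

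***Index Terms*—Ambiguity, chance constraints, N−k security, sample complexity, unit commitment.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $d,\ n,\ m$ | Numbers of sources, records and continuous decision variables. |
| $\xi_i,\ \Xi_i$ | Error of source $i$ and its known range. |
| $\mathbb P$ | Unknown product distribution of $\xi=(\xi_1,\dots,\xi_d)$. |
| $\Pr$ | Probability over the records and any randomization. |
| $\beta,\ 1-\alpha$ | Tolerated failure probability and confidence level. |
| $A$ | Failure set: the errors that a schedule cannot accommodate. |
| $A_S$ | Errors that can be moved into $A$ by changing the sources in $S$. |
| $A^{+j}$ | Union of $A_S$ over all sets $S$ of at most $j$ sources. |
| $\delta,\ k$ | Discount per changed source and largest contingency order. |
| $b,\ B$ | Block length and number of blocks. |

## I. INTRODUCTION

Unit commitment (UC) must keep the probability of a supply failure small, although the distribution of forecasting errors is known only through data. Duan, Jiang, Fang and Liu [1] judge an ambiguity set by four criteria: tractability, statistical foundation, scalability and the ability to exploit data. They add up the errors of all sources and place a confidence band around the distribution function of the sum. They also note that their method uses only system-level information.

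With $n$ records, that band cannot bound a tail probability below order $1/n$. Their experiments use $10^3$ to $10^6$ simulated records for a load-shedding tolerance of 1%, whereas ten years of operation provide about 3650 records for a given hour of the day. This raises the question of how much reliability the source-level records can certify, and at what margin.

The scenario approach [2], [3] needs $O((m+\ln(1/\alpha))/\beta)$ records for convex programs. Calibrated uncertainty sets remove the factor $m$ [4], and recent certificates cover nonconvex UC [5]. The factor $1/\beta$ remains, because these methods are valid for all joint distributions.

Known ways around this factor need more structure. Sampling from an amplified distribution [6] requires knowledge of the distribution and a concentration property. Constraint scaling [7] is justified asymptotically under tail assumptions. Budgeted sets and Bernstein approximations [8], [9], and their data-driven versions [10], use independence through exponential moment bounds. They require special constraint structure and stay conservative with unlimited data. Confidence bounds for independent binary components go back to Buehler [11]. Recombining independent coordinates is an established way to reduce variance [12]. The closest statistical study we know is [13], which shows asymptotically that the data needed for the tail of an i.i.d. sum depend strongly on whether its terms have light or heavy tails.

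This paper gives a finite-sample answer that needs no tail assumption. For independent sources, the failure probability that can be certified is governed by the *graded N−k risk*

$$R_\delta(A)=\max_{S\subseteq\{1,\dots,d\}}\delta^{|S|}\,\mathbb P(A_S),\tag{1}$$

where $\delta$ equals $1/n$ up to logarithmic factors. Thus a contingency of $j$ sources may fail with probability roughly $n^j\beta$. The results are as follows.

1) *Sufficiency:* For any failure set, $R_\delta(A)$ can be compared with $\beta$ using $1/\delta$ records times a polylogarithmic factor (Theorem 1).
2) *Necessity:* For scalar sources and convex safe regions, every statistically valid method must respect each graded contingency (Theorem 2). The test is therefore nearly optimal for each distribution (Corollary 2).
3) *Optimization:* Contingencies of order $k$ replace $1/\beta$ in the scenario bound by $(k+1)\beta^{-1/(k+1)}$, whatever the number of sources (Theorem 3). In particular, single contingencies reduce $1/\beta$ to order $1/\sqrt\beta$.
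4) *Sharpness:* For fixed $k$, this order cannot be improved by a method that competes with N−k security (Theorem 4).

Section II constructs the test and the ambiguity set. Section III treats UC. Section IV gives analytical case studies, and Section V discusses limitations.

## II. AMBIGUITY SET FROM RECOMBINED RECORDS

Let $\mathbb P=\mathbb P_1\otimes\dots\otimes\mathbb P_d$ be a distribution on $\Xi=\Xi_1\times\dots\times\Xi_d$, and let the records be i.i.d. from $\mathbb P$. A source may be a vector with arbitrary internal dependence, such as a cluster of wind farms. A *scalar source* has a compact interval as its range. All sets and selections are assumed measurable.

A data-driven method returns a schedule, and hence a random failure set $\hat A$. It is *$\beta$-safe* if

$$\Pr[\mathbb P(\hat A)>\beta]\le\alpha\quad\text{for every product distribution }\mathbb P.$$

A method that declines to return a schedule has $\hat A=\emptyset$. In particular, a test of a fixed set $A$ returns $A$ if it accepts and $\emptyset$ otherwise.

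Since $A_\emptyset=A$, we have $\mathbb P(A)\le R_\delta(A)\le\max\{\mathbb P(A),\delta\}$. The graded risk is therefore an upper bound that becomes exact as $\delta\to0$.

### A. Recombined Scenarios

Fix $\alpha,\beta,\delta\in(0,1)$. Let $k\ge0$ be the least integer with $\delta^{k+1}\le\beta$, and set

$$b=\lceil3(k+2)(1+1/\delta)\rceil,\qquad r_j=\lceil\delta^j/\beta\rceil,\qquad N_k=\sum_{j\le k}\binom dj.\tag{2}$$

Split $n=bB$ records into $B$ blocks of length $b$. For block $\ell$, let $\hat{\mathbb P}_\ell$ be the product of its $d$ empirical marginals. A draw from $\hat{\mathbb P}_\ell$ takes each source's error from an independently chosen record of the block.

Draw $r_0$ such *scenarios* independently from each $\hat{\mathbb P}_\ell$. Each scenario has unconditional distribution $\mathbb P$, and different blocks are independent. For $|S|\le k$, let $f_{\ell S}$ be the fraction of the first $r_{|S|}$ scenarios of block $\ell$ that lie in $A_S$. Then $\mathbb Ef_{\ell S}=\mathbb P(A_S)$.

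Recombination cannot create an individual error that was never observed. The next lemma, which is the main analytical step, shows that it is reliable when no small group of sources has too much influence. Write $(y_U,\xi_{-U})$ for $\xi$ with the coordinates in $U$ replaced by those of $y$.

*Lemma 1:* Let $L>1$, $K\ge1$, and suppose that $u:\Xi\to\mathbb R$ satisfies

$$0\le u\le L^K,\qquad\int u(y_U,\xi_{-U})\,\mathbb P(d\xi)\le L^{|U|}\quad\text{for all }U\subseteq\{1,\dots,d\},\ y\in\Xi.\tag{3}$$

If $\hat{\mathbb P}$ is the product of the empirical marginals of $b\ge3(K+1)(L+1)$ records, then

$$\mathbb E\Big(\int u\,d\hat{\mathbb P}\Big)^2\le4.$$

*Proof:* See Appendix A. ■

*Remark 1:* Functions satisfying (3) are called *global* by Keevash, Lifshitz, Long and Minzer [14] and by Keller, Lifshitz and Marcus [15]. Inequality (15) below is of the type developed there, and passing to a maximizing restriction, as in Lemma 2, is standard in that work. To our knowledge, their level inequalities carry a higher power of $L$. The first power is what gives the optimal exponent in Theorem 3.

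The block length is sharp up to a constant for $L\ge2$. Let $u$ be $L^K$ times the indicator that $K$ sources each fall in a set of probability $1/L$. The second moment is then $(1+(L-1)/b)^K$, which exceeds 4 if $b<K(L-1)/3$.

*Lemma 2:* If $R_\delta(A)>\beta$, there is a set $S$, not depending on the records, such that

$$|S|\le k,\qquad\delta^{|S|}\mathbb P(A_S)>\beta,\qquad\mathbb Ef_{\ell S}^2\le5\,\mathbb P(A_S)^2.$$

For this set, $\Pr[f_{\ell S}>0]\ge1/5$.

*Proof:* Let $S$ attain the maximum in (1), and put $p=\mathbb P(A_S)$. From $\delta^{|S|}p>\beta\ge\delta^{k+1}$ we get $|S|\le k$ and $p>\delta^{k+1}$.

If $(y_U,\xi_{-U})\in A_S$, then $\xi\in A_{S\cup U}$. Maximality gives $\mathbb P(A_{S\cup U})\le\delta^{-|U|}p$. Hence $u=\mathbf 1_{A_S}/p$ satisfies (3) with $L=1/\delta$ and $K=k+1$. Lemma 1 and $r_{|S|}p>1$ yield

$$\mathbb Ef_{\ell S}^2\le\mathbb E\,\hat{\mathbb P}_\ell(A_S)^2+p/r_{|S|}\le5p^2.$$

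Finally, the Cauchy–Schwarz inequality gives $p^2\le\Pr[f_{\ell S}>0]\,\mathbb Ef_{\ell S}^2$. ■

### B. Test and Confidence Band

Fix a tolerance $\varepsilon\in(0,1)$. Put $\lambda=\varepsilon/10$ and $W_{\ell S}=\delta^{|S|}f_{\ell S}/\beta$. The test accepts $A$ if

$$\frac1B\sum_{\ell=1}^B\ln(1+\lambda W_{\ell S})\le\lambda\Big(1-\frac{3\varepsilon}4\Big)\quad\text{for all }|S|\le k.\tag{4}$$

The logarithm damps outlying blocks, as in Catoni's mean estimator [16].

*Theorem 1:* Let $B\ge40\varepsilon^{-2}\ln(N_k/\alpha)$. For every product distribution and every failure set $A$:

1) If $R_\delta(A)>\beta$, the test accepts with probability at most $\alpha$. In particular, it is $\beta$-safe.
2) If $\delta^{|S|}\mathbb P(A_S)\le(1-\varepsilon)\beta$ for all $|S|\le k$, the test accepts with probability at least $1-\alpha$.

*Proof:* For part 1, take $S$ from Lemma 2 and put $V=f_{\ell S}/\mathbb P(A_S)$. Then $0\le V\le W_{\ell S}$, $\mathbb EV=1$ and $\mathbb EV^2\le5$. Since $1/(1+x)\le1-x+x^2$ for $x\ge0$,

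$$\mathbb E(1+\lambda W_{\ell S})^{-1}\le1-\lambda+5\lambda^2\le e^{-\lambda(1-\varepsilon/2)}.$$

Apply Markov's inequality to the product over the independent blocks. Inequality (4) holds for this $S$ with probability at most $e^{-B\lambda\varepsilon/4}\le\alpha/N_k$.

For part 2, $\mathbb E(1+\lambda W_{\ell S})\le e^{\lambda(1-\varepsilon)}$ for every $|S|\le k$. The same argument shows that (4) fails for a given $S$ with probability at most $\alpha/N_k$. A union bound completes the proof. ■

Now let the sources be scalar, with ranges of length at most $c$, and consider the total error $s=\sum_i\xi_i$ used in [1]. Define $t_\beta=\min\{t:\mathbb P(s>t)\le\beta\}$. Let $\overline s(\beta)$ be the infimum of those $t$ for which (4) accepts $\{s>t\}$, with the same scenarios used for all $t$.

*Corollary 1:* With $B$ as in Theorem 1, each of the inequalities

$$t_\beta\le\overline s(\beta)\le t_{(1-\varepsilon)\beta}+kc\tag{5}$$

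holds with probability at least $1-\alpha$.

*Proof:* The acceptance events increase with $t$. Each has probability at most $\alpha$ when $t<t_\beta$, so their union over $t<t_\beta$ does too. This proves the first inequality.

For the second, take $A=\{s>t_{(1-\varepsilon)\beta}+kc\}$. Then $A_S\subseteq\{s>t_{(1-\varepsilon)\beta}\}$ for $|S|\le k$, and part 2 of Theorem 1 applies. ■

Applying the construction to $-s$ gives a lower threshold $\underline s(\beta)$. For levels $\beta_1,\dots,\beta_J$, the ambiguity set

$$\mathcal P=\big\{\mathbb Q:\ \mathbb Q[s>\overline s(\beta_j)]\le\beta_j,\ \ \mathbb Q[s<\underline s(\beta_j)]\le\beta_j,\ \ j=1,\dots,J\big\}\tag{6}$$

contains the true distribution of $s$ with probability at least $1-2J\alpha$. Its levels may lie far below $1/n$.

### C. Necessity of the Graded Criterion

Fix $w$ *extreme values* in each range $\Xi_i$. Call $A$ *$w$-extremal* if, for every $\xi\in A$ and every $i$, some extreme value can replace $\xi_i$ without leaving $A$. If the sources are scalar and $\Xi\setminus A$ is convex, the two endpoints serve, so $w=2$. This covers reserve limits, DC line limits and feasibility of a linear redispatch.

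*Theorem 2:* Consider any $\beta$-safe method that uses $n$ records and returns $w$-extremal sets. For every product distribution $\mathbb P$, every $S$ and every $\delta\le1/(2w)$,

$$\Pr\big[\delta^{|S|}\mathbb P(\hat A_S)>\beta\big]\le\alpha\,e^{2w|S|\delta n}.\tag{7}$$

*Proof:* For $i\in S$, let $\mathbb Q_i$ be $(1-w\delta)\mathbb P_i$ plus mass $\delta$ at each extreme value. For $i\notin S$, let $\mathbb Q_i=\mathbb P_i$. Let $\mathbb Q$ be their product.

Suppose that $A$ is $w$-extremal and $\xi\in A_S$. Replacing coordinates one at a time shows that $(v_S,\xi_{-S})\in A$ for some vector $v_S$ of extreme values. Hence $\mathbb Q(A)\ge\delta^{|S|}\mathbb P(A_S)$.

The event in (7) therefore implies $\mathbb Q(\hat A)>\beta$, which has probability at most $\alpha$ when the records come from $\mathbb Q$. The claim follows from the inequality of measures

$$\mathbb Q^{\otimes n}\ge(1-w\delta)^{|S|n}\,\mathbb P^{\otimes n}\ge e^{-2w|S|\delta n}\,\mathbb P^{\otimes n}.\qquad■$$

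*Corollary 2:* Let $\alpha\le1/4$ and let $A$ be $w$-extremal. Suppose that some $(1-\varepsilon)\beta$-safe test accepts $A$ with probability above $1/2$ from $n_0\ge1$ records of $\mathbb P$. That test may be tailored to $A$ and $\mathbb P$. Choose an integer $K\ge1$ such that

$$\delta=\frac{\ln(1/(2\alpha))}{2wKn_0}\quad\text{satisfies}\quad\delta\le\frac1{2w},\quad\delta^K\le\beta.$$

Then the $\beta$-safe test (4) accepts $A$ with probability at least $1-\alpha$ from

$$O\Big(\frac{wK^2}{\varepsilon^2}\Big(1+\frac{K\ln(d+1)}{\ln(1/\alpha)}\Big)\,n_0\Big)\tag{8}$$

records, with an absolute implied constant. The choice $K=\lceil\log_2(1/(\alpha\beta))\rceil$ is always admissible.

*Proof:* Here $k\le K-1$. Suppose that $\delta^{|S|}\mathbb P(A_S)>(1-\varepsilon)\beta$ for some $|S|\le k$. Theorem 2, applied at level $(1-\varepsilon)\beta$, would bound the competitor's acceptance probability by $\alpha e^{2wK\delta n_0}=1/2$. Hence part 2 of Theorem 1 applies. The count follows from $b=O(K/\delta)$, $N_k\le(d+1)^K$ and $\ln(1/\alpha)\le2\ln(1/(2\alpha))$. The last choice of $K$ gives $\delta\le1/(2w)$ and $2^{-K}\le\beta$. ■

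## III. UNIT COMMITMENT WITH RARE-FAILURE GUARANTEES

### A. Affine Policy

In [1], the chance constraints are replaced by the linear constraints numbered (22) and (24) there. These use the data only through intervals for the total error and for the line-flow errors. Both are linear forms in $\xi$, so Corollary 1 supplies the intervals after the sources are rescaled. The union bounds in Lemmas 2 and 3 of [1] then apply unchanged, with $\alpha$ divided among the interval endpoints. The mixed integer linear program (MILP) keeps its size, and all scenario work is preprocessing.

### B. Joint Chance Constraints

We now optimize the schedule directly, with no restriction to affine policies. Let the commitment $z$ range over a finite set $\mathcal Z$. For each $z$, assume that:

- the continuous decision $x$ ranges over a compact convex set $X_z\subset\mathbb R^m$;
- the cost is continuous and convex in $x$;
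- for every $\xi$, the set of $x$ that accommodate $\xi$ is closed and convex.

Write $A(z,x)$ for the failure set. The proposed program minimizes the cost subject to

$$\xi\notin A(z,x)_S\quad\text{for all }|S|\le k\text{ and the first }r_{|S|}\text{ scenarios }\xi\text{ of each block}.\tag{9}$$

For each $z$, ties in $x$ are broken lexicographically. For scalar sources and a linear UC model with fully adaptive linear redispatch, this is a MILP. Each contingency is enforced at its $2^{|S|}$ corners, with separate redispatch variables at each corner.

Call a schedule *N−k secure* if $\mathbb P(A(z,x)^{+k})=0$.

*Theorem 3:* Let $B=\lceil24m+10\ln(|\mathcal Z|/\alpha)\rceil$.

1) The program with constraints (9) is $\beta$-safe.
2) A fixed schedule with failure set $A$ satisfies (9) with probability at least
$$1-\frac{2B}\beta\sum_{j=0}^k\delta^j\,\mathbb P(A^{+j}).$$
In particular, the solution almost surely costs no more than any given N−k secure schedule.

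For a prescribed $k$, the choice $\delta=\beta^{-0}\beta^{1/(k+1)}=\beta^{1/(k+1)}$ uses

$$n=\big\lceil3(k+2)\big(1+\beta^{-1/(k+1)}\big)\big\rceil\,\big\lceil24m+10\ln(|\mathcal Z|/\alpha)\big\rceil\tag{10}$$

records, whatever the number of sources.

*Proof:* We apply the support-constraint argument of [2] to whole blocks. Fix $z$, and let $C_\ell$ be the set of $x$ satisfying the constraints from block $\ell$. The sets $C_1,\dots,C_B$ are i.i.d., closed and convex. For $I\subseteq\{1,\dots,B\}$, let $x_I$ be the optimizer over $X_z\cap\bigcap_{\ell\in I}C_\ell$, when that set is nonempty.

Suppose that the full problem for $z$ has solution $x^*$. The points of $X_z$ that strictly precede $x^*$, first by cost and then lexicographically, form a convex set $D$. The sets $D,C_1,\dots,C_B$ have empty intersection. By Helly's theorem, so do some $m+1$ or fewer of them. These include $D$, because every $C_\ell$ contains $x^*$. Thus $x^*=x_I$ for some $|I|\le m$.

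Fix $I$ and condition on its blocks. If $\mathbb P(A(z,x_I))>\beta$, Lemma 2 shows that each remaining $C_\ell$ contains $x_I$ with probability at most $4/5$, independently. The probability that $x^*$ exists and has failure probability above $\beta$ is therefore at most

$$\sum_{i\le m}\binom Bi\Big(\frac45\Big)^{B-i}\le10^m\Big(\frac45+\frac1{10}\Big)^B\le10^me^{-B/10}\le\frac\alpha{|\mathcal Z|}.$$

A union bound over $z$ proves part 1.

For part 2, a violation requires that, for some $j\le k$, one of the first $r_j$ scenarios of some block lies in $A^{+j}$. Each scenario has distribution $\mathbb P$. Also $r_j\le2\delta^j/\beta$, because $\delta^j>\beta$ for $j\le k$. A union bound gives the claim. ■

*Remark 2:* For $k=0$, (10) has the order of the classical scenario bound. For $k+1=\lceil\ln(1/\beta)\rceil$, its dependence on $\beta$ is only logarithmic.

### C. Optimal Number of Records

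*Theorem 4:* Let $K=k+1$, $m\ge16K$, $\alpha\le1/4$ and $\beta\le4^{-K}$. There is a chance-constrained linear program with $m$ variables and $K$ finite-valued sources that has the following property. Suppose that a $\beta$-safe method, under every product distribution, returns with probability at least $1/2$ a decision no more expensive than the cheapest N−k secure one. Then

$$n\ge\beta^{-1/K}\max\Big\{\frac m{1536K^2},\ \frac{\ln(1/(2\alpha))}{4K}\Big\}.\tag{11}$$

*Proof:* See Appendix B. ■

For fixed $k$ in this range, Theorems 3 and 4 show that the worst-case number of records for convex programs is

$$\Theta\big(\beta^{-1/(k+1)}(m+\ln(1/\alpha))\big).$$

## IV. CASE STUDIES

The following cases are derived from the results above. No simulations are reported.

### A. Records Needed to Validate a Schedule

Accept a fixed schedule if it satisfies (9). By Lemma 2, this test is $\beta$-safe when $(4/5)^B\le\alpha$, so $B=14$ suffices for $\alpha=0.05$. It accepts every N−k secure schedule almost surely.

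For comparison, consider a test that is valid for all joint distributions. Mixing in mass just above $\beta$ at one point of a nonempty $A$ shows that the test accepts $A$ with probability at most $\alpha(1-\beta)^{-n}$. Certain acceptance then requires about $3/\beta$ records. Table I compares the two counts.

**TABLE I. Records for validation at 95% confidence**

| $\beta$ | Necessary without independence | $k$ | $\delta$ | Sufficient with (9) |
|---|---|---|---|---|
| $10^{-4}$ | about $3\times10^4$ | 1 | $10^{-2}$ | 12,726 |
| $10^{-4}$ | about $3\times10^4$ | 3 | $10^{-1}$ | 2,310 |
| $10^{-6}$ | about $3\times10^6$ | 1 | $10^{-3}$ | 126,126 |
| $10^{-6}$ | about $3\times10^6$ | 2 | $10^{-2}$ | 16,968 |
| $10^{-6}$ | about $3\times10^6$ | 5 | $10^{-1}$ | 3,234 |

### B. Cases in Which No Margin Is Paid

Suppose that every range is finite and each value has probability at least $\delta$. Two-state units with outage rates in $[\delta,1-\delta]$ are an example. Then $\mathbb P(A)\ge\delta^{|S|}\mathbb P(A_S)$, so $R_\delta(A)=\mathbb P(A)$ for every $A$. For fixed $\delta$ and $\varepsilon$, test (4) separates $\mathbb P(A)>\beta$ from $\mathbb P(A)\le(1-\varepsilon)\beta$ with polylogarithmically many records, for any network.

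Next, suppose that the sources have log-concave densities on intervals of length at most $c$. The survival function of $s$ is then log-concave [17]. If $h$ is its hazard rate at $t=t_{(1-\varepsilon)\beta}$, then

$$\mathbb P(s>t-jc)\le e^{jch}\,\mathbb P(s>t).$$

When $\delta\le e^{-ch}$, part 2 of Theorem 1 applies to $\{s>t\}$ itself, and the term $kc$ disappears from (5).

In both cases the test remains safe if the favorable property fails.

## V. CONCLUSION AND DISCUSSION

For independent sources, source-level records certify failure probabilities far below $1/n$. Recombination accounts for failures caused by many ordinary errors, and graded contingencies account for failures caused by a few unobserved ones. Theorems 1 and 2 give N−k security against uncertain sources a statistical basis, with $k$ roughly $\ln(1/\beta)/\ln n$.

The results have limitations. Independence between sources and known ranges are assumptions, and Section IV-A shows that the gain disappears under arbitrary dependence. Correlated farms must be grouped into one source or described by observed independent factors. The saving concerns real records only, since at least $1/\beta$ synthetic scenarios per block are generated and up to $N_k$ contingencies are examined. The constants are not optimized, and the upper and lower bounds differ by powers of $k$. Finally, worst-case expected operating cost is not treated here.

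## APPENDIX A
## PROOF OF LEMMA 1

*Step 1: Reformulation.* Let $E_i$ denote integration over source $i$, and let $D_i=I-E_i$. Write $E_S$ and $D_S$ for their products over $i\in S$. Define

$$T_t^S=\prod_{i\in S}(E_i+tD_i),$$

and omit the superscript when $S$ contains all sources. The functions $u_U=D_UE_{U^c}u$ are orthogonal in $L^2(\mathbb P)$ and sum to $u$. This is the Hoeffding decomposition. For $t>0$, define the norm

$$\|u\|_{(t)}^2=\langle u,T_tu\rangle=\sum_Ut^{|U|}\|u_U\|_2^2,$$

which is nondecreasing in $t$.

Put $\rho=1/b$, and consider two conditionally independent draws from $\hat{\mathbb P}$. In each coordinate they use the same record with probability $\rho$, and otherwise they are independent. Different coordinates are independent. Therefore

$$\mathbb E\Big(\int u\,d\hat{\mathbb P}\Big)^2=\|u\|_{(\rho)}^2.$$

Let $\mathcal G$ be the class of all functions satisfying (3), and put $\Gamma=\sup_{u\in\mathcal G}\|u\|_{(\rho)}^2$. Since $\|u\|_2^2\le L^K\,\mathbb Eu\le L^K$, we have $\Gamma\le L^K$. We may thus assume $L^K>4$. Define

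$$q=\tfrac32K\ln L>2,\qquad\tau=\frac1{2K},$$

$$\sigma^2=(q-1)\rho^2(1+\tau)^{q-2},\qquad\theta=\tfrac12q(q-1)\rho^q(1+1/\tau)^{q-2}.$$

We claim that

$$\sigma^2+\theta(1+L)^{q-2}\le\rho.\tag{12}$$

The hypothesis on $b$ gives $q\rho\le\ln L/(2(L+1))$ and $\rho(1+1/\tau)(1+L)\le2/3$. Also, $(1+\tau)^{q-2}\le e^{q\tau}=L^{3/4}$ and $(q-1)(2/3)^{q-2}\le3$. The left side of (12), divided by $\rho$, is therefore at most

$$q\rho\Big(L^{3/4}+\frac32\Big)\le\frac{(L^{3/4}+3/2)\ln L}{2(L+1)}\le1.\tag{13}$$

The last step uses $L^{3/4}\ln L\le4L/e<1.48L$ and $\ln L\le L/3+0.1$.

*Step 2: One source.* For $a,x$ in a real Hilbert space, the second derivative of $t\mapsto\|a+tx\|^q$ is at most $q(q-1)\|a+tx\|^{q-2}\|x\|^2$. Taylor's formula gives

$$\|a+x\|^q\le\|a\|^q+q\|a\|^{q-2}\langle a,x\rangle+\tfrac12q(q-1)\|x\|^2(\|a\|+\|x\|)^{q-2}.$$

Moreover, $\|a\|+\|x\|\le\max\{(1+\tau)\|a\|,(1+1/\tau)\|x\|\}$. Take $x=\rho X$, where $X$ is a bounded random vector with mean zero. Then

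$$\begin{aligned}\mathbb E\|a+\rho X\|^q&\le\|a\|^q+\tfrac q2\sigma^2\|a\|^{q-2}\,\mathbb E\|X\|^2+\theta\,\mathbb E\|X\|^q\\&\le\big(\mathbb E\|a+\sigma X\|^2\big)^{q/2}+\theta\,\mathbb E\|X\|^q.\end{aligned}\tag{14}$$

The second line uses convexity of $t^{q/2}$ and $\mathbb E\|a+\sigma X\|^2=\|a\|^2+\sigma^2\mathbb E\|X\|^2$.

*Step 3: All sources.* Write $[i]=\{1,\dots,i\}$. We show by induction on $i$ that

$$\mathbb E|T_\rho u|^q\le\sum_{S\subseteq[i]}\theta^{|S|}\,\mathbb E\Big[\Big(E_{[i]\setminus S}\big|T_\rho^{[d]\setminus[i]}\,T_\sigma^{[i]\setminus S}D_Su\big|^2\Big)^{q/2}\Big].$$

For $i=0$ this is an identity. For the inductive step, fix $S\subseteq[i]$, the coordinates in $S$, and the coordinates after $i+1$. Regard

$$F=T_\rho^{[d]\setminus[i+1]}\,T_\sigma^{[i]\setminus S}D_Su$$

as a function of $\xi_{i+1}$ with values in the $L^2$ space of the coordinates in $[i]\setminus S$. Apply (14) with $a=E_{i+1}F$ and $X=D_{i+1}F$, and integrate over the fixed coordinates. The two resulting terms are those indexed by $S$ and by $S\cup\{i+1\}$ at stage $i+1$.

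At $i=d$ we obtain

$$\mathbb E|T_\rho u|^q\le\sum_S\theta^{|S|}\,\mathbb EH_S^q,\qquad H_S(y_S)=\big\|(D_Su)(y_S,\cdot)\big\|_{(\sigma^2)}.\tag{15}$$

*Step 4: Closing the estimate.* By (3), the class $\mathcal G$ is closed under $u\mapsto E_iu$ and under $u\mapsto u(y_i,\cdot)/L$. For $u\in\mathcal G$, expand

$$(D_Su)(y_S,\cdot)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}(E_{S\setminus U}u)(y_U,\cdot).$$

Up to sign, the term indexed by $U$ is $L^{|U|}$ times a member of $\mathcal G$. Since $\sigma^2\le\rho$ by (12), the triangle inequality gives

$$H_S\le(1+L)^{|S|}\sqrt\Gamma.$$

Orthogonality gives $\mathbb EH_S^2=\sum_{U\supseteq S}\sigma^{2|U\setminus S|}\|u_U\|_2^2$. In (15), write $H_S^q=H_S^{q-2}H_S^2$, use these two facts, and sum over $S\subseteq U$ by the binomial theorem. With (12), this yields

$$\mathbb E|T_\rho u|^q\le\Gamma^{(q-2)/2}\sum_U\big(\sigma^2+\theta(1+L)^{q-2}\big)^{|U|}\|u_U\|_2^2\le\Gamma^{q/2}.$$

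Finally, $0\le u\le L^K$ and $\mathbb Eu\le1$ imply $\|u\|_{q/(q-1)}\le L^{K/q}=e^{2/3}$. By Hölder's inequality,

$$\|u\|_{(\rho)}^2=\langle u,T_\rho u\rangle\le e^{2/3}\sqrt\Gamma.$$

Take the supremum over $u\in\mathcal G$. Since $\Gamma$ is finite, $\Gamma\le e^{4/3}<4$. ■

## APPENDIX B
## PROOF OF THEOREM 4

The construction adapts the rare-point argument of [18]. Put $\delta=\beta^{1/K}\le1/4$, and give each source the range $\{0,1,\dots,m\}$. The decision is $x\in[0,1]^m$, with cost $\sum_{j=1}^mx_j$. With the convention $x_0=1$, the uncertain constraint is

$$\sum_{i=1}^Kx_{\xi_i}\ge1.$$

Suppose that all sources are supported on $J\cup\{0\}$, where $J\subseteq\{1,\dots,m\}$. Then the indicator vector of $J$ is N−k secure, because a contingency leaves at least one source unchanged. Its cost is $|J|$.

*Step 1: Dependence on $\alpha$.* If all sources equal zero surely, the benchmark cost is zero. On all-zero records, the method must therefore return $x=0$ with probability at least $1/2$.

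Now let each source equal 1 with probability $2\delta$, and 0 otherwise. The decision $x=0$ fails with probability $(2\delta)^K>\beta$. Safety requires

$$\alpha\ge\tfrac12(1-2\delta)^{Kn}\ge\tfrac12e^{-4K\delta n},$$

which gives the second term of (11).

*Step 2: Dependence on $m$.* Let $v=\lfloor m/(16K)\rfloor\ge m/(32K)$. Choose $J$ uniformly among the subsets of $\{1,\dots,m\}$ of size $v$. Given $J$, each source takes each value in $J$ with probability $3\delta/v$, and equals 0 otherwise.

Let $O\subseteq J$ be the set of nonzero values observed, so that $\mathbb E|O|\le3K\delta n$. If the method returns a decision $\hat x$ of cost at most $v$, put $H=\{j\ge1:\hat x_j\ge1/K\}$. Otherwise put $H=\emptyset$. In both cases $|H|\le Kv$.

Given the records and the method's randomization, $J$ is uniform among the sets of size $v$ containing $O$. Each unobserved index thus belongs to $J$ with conditional probability at most $v/m$. Hence

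$$\mathbb E|H\cap J|\le3K\delta n+Kv^2/m\le3K\delta n+v/16.\tag{16}$$

With probability at least $1/2-\alpha\ge1/4$, the method returns a decision with cost at most $v$ and failure probability at most $\beta$. On this event $|H\cap J|>v/2$. Otherwise, all $K$ sources would fall in $J\setminus H$ with probability at least $(3\delta/2)^K>\beta$, and every such outcome violates the constraint.

It follows that $\mathbb E|H\cap J|\ge v/8$. Comparing with (16) gives

$$n\ge\frac v{48K\delta}\ge\frac m{1536K^2\delta}.\qquad■$$
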